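# Sharp Uniqueness Thresholds for Ptychography with a Drifting Background

Claude

*Autonomous unpublished manuscript*

**Abstract.** In ptychography, a background shared by all diffraction patterns destroys one scan frequency of the data. Melnyk and Römer showed that almost every phase object survives this loss, and asked what happens when more frequencies are discarded. We find the exact limit in their one-dimensional periodic model, with all $d$ shifts and a known window of length $2\le\delta\le(d+1)/2$ satisfying the usual nonvanishing condition. The background is arbitrary, except that it leaves a symmetric set of $L$ scan frequencies untouched. This set is consecutive or, for prime $d$, arbitrary. Up to a global phase, almost every phase object is then determined among phase objects if and only if $(2\delta-2)L\ge d$. Almost every complex object is determined if and only if $(2\delta-1)L\ge 2d$. Thus the background may occupy all but about $d/(2\delta-2)$ scan frequencies of a phase object, and no window of the same length can do better.

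## 1 Introduction

In a ptychographic experiment, a localized beam is scanned across a specimen and a far-field intensity pattern is recorded at each position. Neighboring positions illuminate overlapping regions, and this overlap makes up for the missing phases. In the discrete model, an object $x\in\mathbb C^d$ and a window $w$ supported on $\delta$ consecutive indices produce the intensities

$$Y(x)_{\ell,r}=\Big|\sum_{n=0}^{d-1}e^{-2\pi i n\ell/d}\,x_{n-r}w_n\Big|^2 ,$$

where $\ell$ is the detector pixel and $r$ the scan position. Specimens that do not absorb are modeled by *phase objects*, whose entries have modulus one.

The Wigner Distribution Deconvolution (WDD) [2, 3] turns these intensities into the Fourier coefficients of the $2\delta-1$ central diagonals of $xx^*$, that is, into samples of the ambiguity function of $x$. If all these coefficients are available, every object without zeros is determined up to a global phase [4].

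A detector also records parasitic scattering. Melnyk and Römer [1] observed that a background $b_\ell$ independent of $r$ corrupts only the zeroth coefficient of each diagonal. For $\delta\ge3$, they recovered all phase objects outside two explicit families. They left uniqueness for arbitrary objects open, and asked whether the redundancy can compensate for further discarded frequencies. Further frequencies are lost as soon as the background drifts during the scan.

Missing coefficients also arise from zeros of the ambiguity function of the window. Forstner et al. [5] restore them by subspace completion. Bartusel [6] showed that every signal remains determined when a certain ninth of the full ambiguity function is missing, or a quarter for prime $d$. The continuous problem is treated in [7]. These uniqueness results for all signals do not apply to short windows. Without background, generic recovery from $O(d)$ intensities is known [8].

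For almost every signal, $2d$ *generic* quadratic measurements suffice [9, 10]. More generally, one generic measurement beyond the dimension of the model is enough [11]. Xu [12] proved that $2d-1$ positive semidefinite measurements never suffice, whereas $2d-1$ indefinite ones can [10]. Neither kind of result settles the present problem, because the surviving measurements are fixed, indefinite time-frequency shifts. Even a generic window does not make them generic, since the deconvolution removes the window.

In this paper, we determine exactly how many frequencies may be discarded. Suppose that $L$ scan frequencies survive, and that the window and these frequencies satisfy Assumptions (A) and (B) below. Then uniqueness holds almost everywhere precisely when

$$(2\delta-2)L\ge d\quad\text{for phase objects},\qquad(2\delta-1)L\ge2d\quad\text{for arbitrary objects}.$$

For $d=128$ and $\delta=16$, almost every phase object tolerates the loss of the lowest $123$ frequencies, compared with the single frequency in [1]. Almost none tolerates the loss of $125$.

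For arbitrary objects, we use the stress matrix criterion from rigidity theory [13, 14], in a form close to its version for matrix completion [15]. The work lies in constructing a suitable stress matrix at the exact threshold. That criterion does not apply on the torus of phase objects. There we find an open set of determined objects and spread uniqueness by analytic continuation around a set of codimension two. Removing such a set to retain connectedness is a device also used in [14].

Section 2 introduces the model. The results are stated in Section 3 and proved in Section 4. Section 5 discusses their limits.

## 2 Preliminaries

### 2.1 Notation and basic properties

Indices are taken modulo $d$. We write $F$ for the Fourier matrix with entries $e^{-2\pi ijk/d}$, $(S_jx)_n=x_{n+j}$ for the shift, $\circ$ for the entrywise product, and $E_{n,m}$ for the matrix units. The unit circle is $\mathbb T$, and $x\sim y$ means $y\in\mathbb Tx$. "Almost every" refers to Lebesgue measure on $\mathbb C^d$ or Haar measure on $\mathbb T^d$. Basic facts on semialgebraic sets [17] and complex varieties [18] are used freely.

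Throughout, $K=-K$ is a nonempty subset of $\mathbb Z_d$, and

$$L=|K|,\qquad C=\operatorname{span}\{(e^{2\pi ikn/d})_n:k\in K\}.$$

The space $C$ is invariant under shifts and complex conjugation.

**Assumption (B).** No nonzero vector in $C$ has $L$ zero entries.

This holds for every $d$ if $K$ consists of cyclically consecutive frequencies, by the Vandermonde determinant. It holds for every $K$ if $d$ is prime, since all minors of $F$ are then nonzero by Chebotarëv's theorem [16].

**Lemma 1.** *Under (B), the entries of a vector in $C$ can be prescribed on any set of at most $L$ indices. Every set of at most $L-1$ indices is the exact zero set of a real vector in $C$.*

*Proof.* Restriction to $L$ indices is injective on $C$, hence bijective. On the real vectors of $C$ that vanish on a given set of at most $L-1$ indices, every other coordinate is therefore a nonzero functional. Choose a vector outside their kernels. ∎

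### 2.2 Ptychography and Wigner Distribution Deconvolution

The window is known and has support $\{0,\dots,\delta-1\}$. We always assume

$$g:=\delta-1\ge1,\qquad M:=2g+1\le d .$$

Put $f^j_k(x)=F[x\circ S_j\bar x]_k$. Expanding the square in $Y(x)$ gives the WDD identity (cf. [3])

$$\big(FY(x)F^{-1}\big)_{j,k}=f^j_k(x)\,\overline{F[\bar w\circ S_jw]_k}. \tag{1}$$

The second factor vanishes unless $j\in\{-g,\dots,g\}$.

**Assumption (A).** $F[\bar w\circ S_jw]_k\neq0$ for all $|j|\le g$ and $k\in K$.

This is the window condition of [1] for all diagonals, required only on $K$. Almost every window satisfies it.

## 3 Removal of a drifting background

We observe $Y(x)+b$, where $b\in\mathbb R^{d\times d}$ is unknown. The background is *admissible* if the Fourier transform of each row $r\mapsto b_{\ell,r}$ vanishes on $K$. The static background of [1] corresponds to $K=\mathbb Z_d\setminus\{0\}$.

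Two objects $x,y$ are *indistinguishable* if $Y(x)+b=Y(y)+b'$ for some admissible $b,b'$. When $0\notin K$, adding a constant makes both backgrounds nonnegative, so a sign constraint changes nothing. An object $x$ is *determined* in a class if every $y$ in that class indistinguishable from $x$ satisfies $y\sim x$. Otherwise it is *ambiguous* in that class.

**Proposition 2.** *The objects $x$ and $y$ are indistinguishable if*

$$\sum_nc_n\bar x_nx_{n+j}=\sum_nc_n\bar y_ny_{n+j}\qquad\text{for all }c\in C,\ |j|\le g. \tag{2}$$

*Under (A), the converse holds.*

*Proof.* The objects are indistinguishable exactly when $Y(x)-Y(y)$ is admissible. This means that the columns $k\in K$ of $F(Y(x)-Y(y))F^{-1}$ vanish. Apply (1), and note that (2) says $f_k^j(x)=f_k^j(y)$ for $k\in K$ and $|j|\le g$. ∎

### 3.1 Lower bounds

**Theorem 3 (Negative results).**

1. *If $(2\delta-2)L\le d-1$, almost every phase object is ambiguous in $\mathbb T^d$.*
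2. *If $(2\delta-1)L\le2d-2$, almost every object is ambiguous in $\mathbb C^d$.*
3. *If $(2\delta-1)L=2d-1$ and (B) holds, a nonempty open set of objects is ambiguous in $\mathbb C^d$.*

These statements hold for every window of length $\delta$. The first two follow from general principles. The third needs the structure of the problem, since other systems of $2d-1$ Hermitian measurements do determine almost every vector [10, Theorem 1.4].

### 3.2 Matching uniqueness guarantees

**Theorem 4.** *Let (A) and (B) hold. If $(2\delta-1)L\ge2d$, almost every object is determined in $\mathbb C^d$.*

Our main result shows that phase objects need only about half as many frequencies.

**Theorem 5.** *Let (A) and (B) hold. If $(2\delta-2)L\ge d$, almost every phase object is determined in $\mathbb T^d$.*

For a band-limited drift, (B) is automatic and we obtain the following.

**Corollary 6.** *Let $2m+1<d$, and let the background at each pixel be an unknown real trigonometric polynomial of degree at most $m$ in $2\pi r/d$. Assume (A) for $K=\{m+1,\dots,d-m-1\}$. Almost every phase object is determined in $\mathbb T^d$ if and only if*

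$$2m+1\le d-\frac{d}{2\delta-2}.$$

*Almost every object is determined in $\mathbb C^d$ if and only if*

$$2m+1\le d-\frac{2d}{2\delta-1}.$$

## 4 Proofs

### 4.1 Construction of a singular band matrix

Let $\mathcal W$ be the space of matrices $A$ whose diagonals $(A_{n,n+j})_n$ lie in $C$ for $|j|\le g$ and vanish otherwise. It has dimension $LM$ and is closed under adjoints. Condition (2) reads $x^*Ax=y^*Ay$ for all $A\in\mathcal W$.

Consider any space $\mathcal U$ of $d\times d$ matrices and $\Omega\in\mathcal U$ of rank $d-1$. Choose nonzero $u,x$ with $u^T\Omega=0$ and $\Omega x=0$, and set

$$\mathcal N=\{(\dot u,\dot x)\in\mathbb C^{2d}:\ \dot u^TAx+u^TA\dot x=0\text{ for all }A\in\mathcal U\}.$$

This space contains $(-u,x)$. Since $A=\Omega$ imposes no condition,

$$\dim\mathcal N\ge2d+1-\dim\mathcal U. \tag{3}$$

We call $\Omega$ *rigid* if $\dim\mathcal N=1$. We call it a *fold* if $\dim\mathcal N=2$ and $\dot u^T\Omega\dot x$ does not vanish identically on $\mathcal N$. Both notions are invariant under multiplication of $\mathcal U$ and $\Omega$ by invertible matrices on either side.

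**Proposition 7.** *Let (B) hold. If $LM\ge2d$, then $\mathcal W$ contains a rigid matrix. If $LM=2d-1$, it contains a fold.*

*Proof.* In the first case, write $d=sM+\Delta$ with $|\Delta|\le g$. In the second, $L=2s+1$ is odd, and $d=sM+\Delta$ with $\Delta=g+1$. In both cases $s\ge1$ and $L\ge2s$, and $L\ge2s+1$ if $\Delta>0$.

Put $P=\{0,-M,\dots,-(s-1)M\}$. The cyclic successor of $0$ in $P$ is $G=M+\Delta$. After a cyclic shift of the columns, we may assume that the diagonals of $\mathcal W$ are indexed by $0\le j\le2g$.

*Step 1: A limit space.* Let $\mathcal W_0$ be spanned by the following matrices:

- (a) $E_{p,p}$ for $p\in P$;
- (b) $E_{n,n+j}$ for $1\le j\le2g$, with exactly one of $n,n+j$ in $P$;
- (c) $\operatorname{diag}(c)$ for $c\in C$ vanishing on $P$;
- (d) only if $\Delta>0$, matrices $B_1,\dots,B_{2g}$ constructed below, where $B_j$ is nonzero exactly at the positions $(n,n+j)$ with $1\le n<n+j\le G-1$.

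We obtain $\mathcal W_0$ by two limits. First multiply $\mathcal W$ on both sides by the diagonal matrix equal to $1$ on $P$ and to $\varepsilon$ elsewhere. An entry is multiplied by $1$, $\varepsilon$ or $\varepsilon^2$ according as two, one or none of its indices lie in $P$. On each diagonal, at most $2s\le L$ positions have an index in $P$. By Lemma 1, the matrices (a)–(c) are thus limits of elements of the rescaled space as $\varepsilon\to0$. If $\Delta>0$, the rescaled space also contains a fixed matrix $\tilde B_j$, supported on diagonal $j$ and nonzero exactly at its positions with no index in $P$.

If $\Delta>0$, choose real numbers $a_n$, $n\in\mathbb Z_d$, with $a_{n+1}-a_n=-1$ for $1\le n\le G-2$ and $a_{n+1}-a_n\ge0$ otherwise. Multiply entry $(n,m)$ by $\varepsilon^{a_m-a_n}$. This conjugation preserves the span of (a)–(c). The conjugate of $\varepsilon^j\tilde B_j$ converges to a matrix $B_j$ as in (d).

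It suffices to find the required matrix in $\mathcal W_0$. Indeed, each of the two limit spaces is a limit of subspaces of rescaled copies of the preceding space, and contains an invertible diagonal matrix $A$. Given $\Omega$ in the limit space, choose $\Omega_\varepsilon\to\Omega$ and $A_\varepsilon\to A$ in those subspaces. The polynomial $\det(\Omega_\varepsilon+tA_\varepsilon)$ has a root $t_\varepsilon\to0$. This gives nearby matrices of rank $d-1$, whose null vectors can be chosen to converge.

The dimension of $\mathcal N$ cannot increase under a small perturbation or an enlargement of the space. Hence rigidity transfers. If $LM=2d-1$ and $\mathcal W_0$ contains a fold, (3) forces all the spaces involved to have dimension $2d-1$. By (3) again, the perturbed spaces $\mathcal N$ have dimension exactly two. They therefore converge, and the fold transfers as well.

*Step 2: The matrix.* Put $Q=P\cup(P+1)$. If $\Delta>0$, replace the element $1$ of $Q$ by the two elements $\Delta$ and $\Delta+2g=G-1$. Then $|Q|\le L$.

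Let $n^+$ be the cyclic successor of $n$ in $Q$. All matrices $E_{n,n^+}$ are of type (b), except the one for the pair $(\Delta,\Delta+2g)$ when $\Delta>0$. Choose $c\in C$ with zero set $P$, and define

$$\Omega=\operatorname{diag}(c)+\sum_{p\in P}\lambda_pE_{p,p}+\sum_{\text{type (b)}}E_{n,n^+}+B_{2g},$$

omitting $B_{2g}$ if $\Delta\le0$.

The entries of $B_{2g}$ lie at $(n,n+2g)$ for $1\le n\le\Delta$. For $n<\Delta$, neither index is in $Q$. So $\Omega$ is block diagonal with respect to $Q$ and its complement, and the complementary block is triangular and invertible. The block on $Q$ is cyclic bidiagonal, and we choose nonzero $\lambda_p$ that make it singular. Then $\Omega$ has rank $d-1$, and its null vectors $u,x$ have support exactly $Q$.

*Step 3: The space $\mathcal N$.* Let $(\dot u,\dot x)\in\mathcal N$. By (a), (c) and Lemma 1, we have $\dot x_n/x_n=-\dot u_n/u_n$ on $Q$. The matrices $E_{n,n^+}$ of type (b) show that this ratio is constant. Subtracting a multiple of $(-u,x)$, we may assume that $\dot u$ and $\dot x$ vanish on $Q$.

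By (b), $\dot x$ then vanishes at the $2g$ indices following each point of $P$, and $\dot u$ at the $2g$ indices preceding it. If $\Delta\le0$, both vectors are zero and $\Omega$ is rigid.

If $\Delta>0$, the equations from (a)–(c) reduce exactly to

$$\operatorname{supp}\dot u\subset\{1,\dots,\Delta-1\},\qquad\operatorname{supp}\dot x\subset\{2g+1,\dots,2g+\Delta-1\}.$$

The equation from $B_j$ has the form

$$\alpha_j\dot u_{\Delta-j}+\beta_j\dot x_{\Delta+j}=0 .$$

The first term occurs for $j\le\Delta-1$ and the second for $2g+1-\Delta\le j\le2g-1$, with nonzero coefficients. Each remaining unknown occurs in exactly one equation.

If $\Delta\le g$, no equation has two terms, so $\Omega$ is rigid. If $\Delta=g+1$, only the equation $j=g$ has two terms. The solutions are then the multiples of $(e_1,\kappa e_{2g+1})$ for some $\kappa\ne0$. Since $\Omega_{1,2g+1}=(B_{2g})_{1,2g+1}\ne0$, the matrix $\Omega$ is a fold. ∎

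### 4.2 Proof of Theorem 3

*Part 1.* For a phase object, $f^0$ is fixed and $f^{-j}_k$ is determined by $f^j_{-k}$. So (2) is the equality of the values of the real-analytic map

$$\Phi:\mathcal T:=\mathbb T^d/\mathbb T\to\mathbb R^{2gL},\qquad\Phi(x)=(f^j_k(x))_{1\le j\le g,\ k\in K}. \tag{4}$$

By [12, Theorem 2.6], for a real-analytic map from a compact connected real-analytic $n$-manifold without boundary to $\mathbb R^n$, $n\ge1$, the points that are alone in their fiber form a null set. Apply this with $n=d-1$, adding zero coordinates if necessary.

*Part 2.* The Hermitian elements of $\mathcal W$ give a real-analytic measurement map from the $(2d-1)$-manifold $(\mathbb C^d\setminus\{0\})/\mathbb T$ to $\mathbb R^{LM}$. Outside a null set, its rank is locally constant and less than $2d-1$. There its fibers have positive dimension.

*Part 3.* Here $L\ge3$. We first show that $\det$ is irreducible on $\mathcal W$.

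Suppose it has two nonconstant factors, necessarily homogeneous. On the matrices $\operatorname{diag}(c)$, the determinant is the product of the pairwise nonproportional linear forms $c_n$. So for some $n$, the forms $c_n$ and $c_{n+1}$ belong to different factors. Choose $c\in C$ with zero set $\{n,n+1\}$. Both factors vanish at $\operatorname{diag}(c)$, so the quadratic term of $A\mapsto\det(\operatorname{diag}(c)+A)$ is a product of two linear forms. But this term is a nonzero multiple of

$$A_{n,n}A_{n+1,n+1}-A_{n,n+1}A_{n+1,n},$$

which has rank four on $\mathcal W$. This is a contradiction.

The folds form a constructible subset of the irreducible hypersurface $\{\det=0\}\subset\mathcal W$. This subset is nonempty by Proposition 7, and open in the Euclidean topology by (3) and semicontinuity. It therefore contains a nonempty Zariski open subset.

The Hermitian matrices are a real form of $\mathcal W$ on which $\det$ is real. A real $\operatorname{diag}(c)$ with exactly one zero is a smooth real point of the hypersurface, so its Hermitian points are Zariski dense. Hence there is a Hermitian fold $\Omega$, and we may take $u=\bar x$.

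The real differential of the measurement map at $x$ has kernel $\{v:(\bar v,v)\in\mathcal N\}$, which is a real form of $\mathcal N$. This kernel is spanned by $ix$ and a vector $v$ with $v^*\Omega v\ne0$.

Complete $\Omega$ to a Hermitian basis $A_1,\dots,A_{2d-2},\Omega$ of $\mathcal W$. The function $\varphi(y)=y^*\Omega y$ has zero differential at $x$. Thus the functions $\sigma_i=y^*A_iy$, together with one further function $t$, are local coordinates modulo the global phase. At $x$ we have $\partial_t\varphi=0$, and $\partial_t^2\varphi$ is a nonzero multiple of $v^*\Omega v$. The Morse lemma with parameters brings the measurement map to the form

$$(\sigma,t)\mapsto(\sigma,\varphi_0(\sigma)\pm t^2).$$

All nearby objects with $t\neq0$ are ambiguous. ∎

### 4.3 Proof of Theorem 4

We follow the stress argument of [13, 15]. The map $\rho_{u,x}:A\mapsto(Ax,A^Tu)$ on $\mathcal W$ always has rank at most $2d-1$. Consider the pairs $(u,x)$ for which the rank is $2d-1$ and the kernel contains a matrix of rank $d-1$. They form a Zariski open set, which is nonempty by Proposition 7. It therefore contains $(\bar x,x)$ for almost every $x$.

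Suppose the ambiguous objects have positive measure. By semialgebraic choice, some open set carries a $C^1$ map $x\mapsto y(x)\not\sim x$ with

$$x^*Ax=y(x)^*Ay(x)\qquad\text{for all }A\in\mathcal W .$$

Choose $x$ in this set such that $(\bar x,x)$ is as above and some measurement of $x$ is nonzero. Put $y=y(x)$.

For $A\in\ker\rho_{\bar y,y}$, the right-hand side has zero derivative at $x$. Hence $v^*Ax+x^*Av=0$ for all $v\in\mathbb C^d$, which gives $A\in\ker\rho_{\bar x,x}$. The latter kernel has the smallest possible dimension, so the two kernels coincide. A matrix of rank $d-1$ thus annihilates both $x$ and $y$, and $y=\alpha x$. The nonzero measurement gives $|\alpha|=1$, a contradiction. ∎

### 4.4 Analysis of the linearized problem for phase objects

In this and the next subsection, assume (A), (B), $g\ge2$ and $2gL\ge d$. In particular, $L\ge2$.

On $\mathbb T^d$, the measurements (2) with $j\neq0$ agree with the Laurent polynomials

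$$\Phi_{j,c}(x)=\sum_nc_n\frac{x_{n+j}}{x_n},\qquad0<|j|\le g,\ c\in C .$$

We study them on $\mathcal X=(\mathbb C\setminus\{0\})^d$. Their derivatives in logarithmic coordinates are

$$D_x\Phi_{j,c}(\theta)=\sum_nc_n\frac{x_{n+j}}{x_n}(\theta_{n+j}-\theta_n).$$

The common kernel of these functionals contains the constant vectors $\mathbb C\mathbf 1$. Denote its dimension by $1+\nu(x)$, and put $\Sigma=\{x\in\mathcal X:\nu(x)>0\}$. Our aim is to show that $\Sigma$ has codimension at least two.

Write $d-1=2gs+h$ with $0\le h\le2g-1$, so that $1\le s\le L-1$. From now on,

$$P=\{-g,-3g,\dots,-(2s-1)g\},\quad H=\{1,\dots,h\},\quad I=\{1-g,\dots,h+g\}.$$

Thus $H$ is the set of indices at cyclic distance more than $g$ from $P$. The elements of $I$ are distinct modulo $d$ and lie outside $P$.

Fix $q\in C$ with zero set $P$. For $\theta\in\mathbb C^H$, extended by zero, define

$$(R(x)\theta)_j=\sum_{n:\ n\in H\text{ or }n+j\in H}q_n\frac{x_{n+j}}{x_n}(\theta_{n+j}-\theta_n),\qquad0<|j|\le g .$$

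The $2g\times h$ matrix $R(x)$ involves only the coordinates in $I$.

For $Q\subset\mathbb Z_d$, let $\mathcal O_Q$ be the set of vectors with zero set exactly $Q$. Let $\mathcal X_Q$ be the set of vectors with no zero outside $Q$.

**Lemma 8.** *Let $\nu\ge r\ge1$ on $Z\subset\mathcal X$, and let $\overline Z$ be the Zariski closure of $Z$ in $\mathbb C^d$.*

1. *If $x\in\overline Z\cap\mathcal O_P$, then $\dim\ker R(x)\ge r$.*
2. *$\overline Z$ meets neither $\mathcal O_{P\cup\{g\}}$ nor $\mathcal O_{P\cup\{g-1\}}$.*

*Proof.* Let $Q$ be one of the three index sets, so that $|Q|\le L$. For $p\in Q$, choose $c^p\in C$ equal to $1$ at $p$ and to $0$ on $Q\setminus\{p\}$. The functionals

$$x_pD_x\Phi_{j,c^p}\quad(p\in Q),\qquad D_x\Phi_{j,c}\quad(c|_Q=0)$$

extend regularly to $\mathcal X_Q$. On $\mathcal X$, their common kernel has dimension $1+\nu(x)$. It therefore has dimension at least $1+r$ on $\overline Z\cap\mathcal X_Q$. For $x\in\mathcal O_Q$,

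$$x_pD_x\Phi_{j,c^p}(\theta)=x_{p+j}(\theta_{p+j}-\theta_p). \tag{5}$$

So a kernel vector satisfies $\theta_n=\theta_p$ whenever $n\notin Q$ is within distance $g$ of $p\in Q$.

For $Q=P$, the neighborhoods of successive points in the list defining $P$ overlap. Hence $\theta$ is constant outside $H$. After subtracting this constant, the functionals with $c=q$ give $R(x)\theta=0$. This proves Part 1.

Now add $g$ or $g-1$ to $P$. Its neighborhood shares the index $0$ with that of $-g$, and it covers $H$. So $\theta$ is constant, which proves Part 2. ∎

**Lemma 9.** *Let $h\ge1$.*

1. *The set where $R(x)$ is not injective has codimension at least two in $(\mathbb C\setminus\{0\})^I$.*
2. *Any nonzero values $x_0,\dots,x_{h+1}$ can be completed to a point with $\dim\ker R(x)\le1$.*

*Proof.* Let $J\subset I$. Multiply the coordinates in $J$ by $\varepsilon$, multiply $R$ by $\varepsilon$, and let $\varepsilon\to0$. Only terms with denominator indexed by $J$ survive. We use two instances.

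- If $J=\{a\}\subset H$, a kernel vector of the limit is constant on $\{a-g,\dots,a+g\}$.
- If $J=\{a,b\}$ with $a\le0$ and $b\ge h+1$, a kernel vector of the limit is supported on $a+g<n<b-g$. Here the rows $j>0$ involve only $a$, and the rows $j<0$ only $b$.

For small $\varepsilon$, the kernel has at most the dimension of the limiting kernel. The choice $J=\{-1,h+2\}$ leaves at most the index $g$, which proves Part 2.

For Part 1, we may assume $h=2g-1$. Indeed, the argument below treats the indices as integers and uses only $q_n\ne0$. A smaller $h$ gives a column submatrix of such a matrix, after adding further variables and nonzero coefficients.

Fix $\theta\ne0$, and let $a\le b$ be the extreme points of its support. For $1\le j\le g$, the rows $\pm j$ of $R(x)\theta$ involve only $x_{a-j},\dots,x_{b+j}$. Their terms containing $x_{a-j}$ or $x_{b+j}$ are, respectively,

$$q_{a-j}\theta_a\frac{x_a}{x_{a-j}}-q_b\theta_b\frac{x_{b+j}}{x_b},\qquad q_{b+j}\theta_b\frac{x_b}{x_{b+j}}-q_a\theta_a\frac{x_{a-j}}{x_a}.$$

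The logarithmic Jacobian of $R(x)\theta$ in the $2g$ variables $x_{a-j},x_{b+j}$ is thus block triangular. Its $2\times2$ blocks have determinants

$$\theta_a\theta_b\big(q_{a-j}q_{b+j}\,\mu-q_aq_b\,\mu^{-1}\big),\qquad\mu=\mu_{a,b,j}:=\frac{x_ax_b}{x_{a-j}x_{b+j}} .$$

Remove the finitely many irreducible hypersurfaces $\{\mu_{a,b,j}=\text{const}\}$ on which one of these brackets vanishes. On the remaining set, $R(x)\theta=0$ has codimension $2g$ for each fixed $\theta\neq0$. Since $[\theta]$ ranges over a projective space of dimension $2g-2$, injectivity fails there only in codimension at least two.

It remains to find a point of injectivity on each removed hypersurface. The five sets

$$\{g-1\},\quad\{g\},\quad\{g+1\},\quad\{-1,2g\},\quad\{0,2g+1\}$$

are pairwise disjoint subsets of $I$, because $g\ge2$. Each gives an injective limit above. The monomial $\mu_{a,b,j}$ involves at most four indices, so one of the five sets avoids them. Scaling that set keeps us on the hypersurface and makes $R$ injective. ∎

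**Proposition 10.** *The set $\Sigma$ has codimension at least two in $\mathcal X$.*

*Proof.* By Part 2 of Lemma 8, $\Sigma\ne\mathcal X$. Suppose that the union $Z$ of its hypersurface components is nonempty. Let $\Gamma$ be a reduced polynomial defining $\overline Z$. Since $Z$ is invariant under scalars and cyclic shifts, $\Gamma$ is homogeneous and its set of exponent vectors is shift invariant.

By Lemmas 8 and 9, the zeros of $\Gamma$ in $\mathcal O_P$ have codimension at least two, so there are none. Setting the variables in $P$ to zero therefore turns $\Gamma$ into a nonzero monomial. In other words, exactly one exponent vector $v$ of $\Gamma$ vanishes on $P$.

By Part 2 of Lemma 8, this monomial contains neither $x_g$ nor $x_{g-1}$. Thus $v_g=v_{g-1}=0$.

Since $P+2g\subset P\cup\{g\}$, the exponent $S_{2g}v$ also vanishes on $P$, and so $S_{2g}v=v$. This periodicity and $v_{g-1}=0$ show that $v$ vanishes on $P-1$. Hence $S_{-1}v=v$, which forces $v=0$. The homogeneous polynomial $\Gamma$ is then constant, a contradiction. ∎

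### 4.5 An open set of determined phase objects

We obtain determined objects as unique maximizers of linear combinations of the measurements. The following family connects these maximizers to $\mathcal O_P$. Write $z_n=x_{n+1}/x_n$.

**Lemma 11.** *The variety*

$$\mathcal F=\{(c,c',x)\in(C\cap\mathcal X)^2\times\mathcal X:\ c_nz_n=c'_n/z_n\text{ for all }n\}$$

*is irreducible.*

*Proof.* Consider the polynomial $\prod_nc_n-\prod_nc_n'$ on $C\times C$. Its gradient vanishes only where both $c$ and $c'$ have at least two zeros, a set of codimension four. If it factored, the gradient would vanish on the common zeros of two homogeneous factors, a set of codimension at most two. So the polynomial is irreducible. Its zero set in $(C\cap\mathcal X)^2$ is therefore smooth and connected.

Over this base, the equations $z_n^2=c_n'/c_n$ and $\prod_nz_n=1$ define an unramified covering. Its sheets differ by an even number of signs.

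For $n\ne m$, choose $c$ with zero set $\{n\}$ and $c'$ with zero set $\{m\}$. Near this pair, the base equation says that $c_m'$ is a nonvanishing function times $c_n$. A small loop around $c_n=0$ thus changes exactly the signs of $z_n$ and $z_m$. Hence the covering is connected and, being smooth, irreducible. Finally, $x$ is determined by $z$ and the free parameter $x_0\ne0$. ∎

**Proposition 12.** *A nonempty open subset of $\mathbb T^d$ consists of objects determined in $\mathbb T^d$.*

*Proof.* Let $\mathcal V$ be the span of the $\Phi_{j,c}$. Its elements that are real on $\mathbb T^d$ make up a real form $\mathcal V_{\mathbb R}$. By Proposition 2, if $x$ is the only maximizer of some $\psi\in\mathcal V_{\mathbb R}$ on $\mathcal T$, then $x$ is determined.

*Step 1: A family of maximizers.* Choose $k\in K$ and $\alpha\in\mathbb T$ such that $c_n=\alpha e^{2\pi ikn/d}$ has product one. The function

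$$\psi_0=\sum_n(c_nz_n+\bar c_n/z_n)$$

has a unique maximizer $\chi$ on $\mathcal T$, given by $z_n=\bar c_n$, and this maximum is nondegenerate.

Normalize $\chi_0=1$. By the implicit function theorem, each $\psi\in\mathcal V$ near $\psi_0$ has a unique normalized critical point $\xi(\psi)$ near $\chi$, depending holomorphically on $\psi$. Differentiating the critical point equation gives

$$\operatorname{rank}D\xi(\psi)=d-1-\nu(\xi(\psi)). \tag{6}$$

For real $\psi$ near $\psi_0$, compactness shows that $\xi(\psi)$ is the unique maximizer on $\mathcal T$.

The variety $\mathcal I=\{(\psi,x)\in\mathcal V\times\mathcal X:D_x\psi=0\}$ is smooth at $(\psi_0,\chi)$. Let $\mathcal I_0$ be its irreducible component through this point, and let $Z$ be the Zariski closure of the projection of $\mathcal I_0$ in $\mathcal X$. Put $r=\min_Z\nu$. Evaluating (6) at a generic $\psi$ gives $\dim Z=d-r$.

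If $r=0$, some maximal minor of $D\xi$ is not identically zero. It is then nonzero at real points arbitrarily near $\psi_0$. The maximizers consequently fill an open subset of $\mathcal T$, as required. The value $r=1$ is excluded by Proposition 10. It remains to prove $r\le1$.

*Step 2: A curve to the boundary.* For $(c,c',x)\in\mathcal F$, the point $x$ is critical for $\sum_n(c_nz_n+c_n'/z_n)$. This maps $\mathcal F$ into $\mathcal I$, and the image contains $(\psi_0,\chi)$. By Lemma 11, the image lies in $\mathcal I_0$.

Choose $x^\circ\in\mathcal O_P$ with $(x^\circ_n)^2=q_n$. If $h\ge1$, arrange that

$$\sum_{n=0}^{h}\frac1{x^\circ_nx^\circ_{n+1}}\ne0. \tag{7}$$

This is possible because a sign change of $x_0^\circ$ alters only one summand.

Take $c^p$ as in Lemma 8 with $Q=P$, and put

$$q^\varepsilon=q+\varepsilon^2\sum_{p\in P}c^p,\qquad\psi^\varepsilon=\Phi_{1,q^\varepsilon}+\Phi_{-1,q^\varepsilon}.$$

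Choose entrywise square roots $x^\varepsilon\to x^\circ$ of $q^\varepsilon$, with $x_p^\varepsilon=\varepsilon$ on $P$. For small $\varepsilon\ne0$, we have $(q^\varepsilon,S_1q^\varepsilon,x^\varepsilon)\in\mathcal F$. Hence $(\psi^\varepsilon,x^\varepsilon)\in\mathcal I_0$ and $x^\circ\in\overline Z$. If $h=0$, Lemma 8 now gives $r=0$. Assume $h\geq1$ from here on.

*Step 3: Smoothness at the boundary.* Let $\mathcal V'$ be spanned by the $\Phi_{j,c}$ with $c|_P=0$. For $\beta\in\mathbb C^{2gs}$, $\psi'\in\mathcal V'$ and $x\in\mathcal X_P$, define

$$\Psi(\beta,\psi',x)=\sum_{p,j}\beta_{p,j}\,x_pD_x\Phi_{j,c^p}+D_x\psi'\ \in(\mathbb C^d/\mathbb C\mathbf 1)^* .$$

Over $\mathcal X$, the zero set of $\Psi$ is isomorphic to $\mathcal I$ through a change of basis in $\mathcal V$. In these coordinates, the curve of Step 2 has $\beta_{p,\pm1}=\varepsilon$ and all other $\beta_{p,j}=0$. It converges to $(0,\psi^\circ,x^\circ)$, where $\psi^\circ=\Phi_{1,q}+\Phi_{-1,q}$.

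We claim that $\Psi$ is a submersion at this point. By (5), its derivatives in $\beta$ span all functionals that vanish on $\mathbb C\mathbf 1+\mathbb C^H$. Its logarithmic derivatives in the coordinates of $H$, restricted to $\mathbb C^H$, form the Hessian of $\psi^\circ$. This is the quadratic form

$$2\sum_{n=0}^hx_n^\circ x_{n+1}^\circ(\theta_{n+1}-\theta_n)^2,\qquad\theta_0=\theta_{h+1}=0 .$$

For a vector in its kernel, $x_n^\circ x_{n+1}^\circ(\theta_{n+1}-\theta_n)$ is independent of $n$. The increments sum to zero, so (7) forces $\theta=0$. This proves the claim.

Near the limit point, $\{\Psi=0\}$ is therefore a connected complex manifold. Its part over $\mathcal X$ is the complement of a proper analytic subset, hence connected and dense. This part consists of smooth points of $\mathcal I$ and meets $\mathcal I_0$, so it lies in $\mathcal I_0$. Thus every zero of $\Psi$ near the limit point has $x\in\overline Z$.

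*Step 4: The bound on $r$.* Let $x\in\mathcal O_P$ be near $x^\circ$ and agree with it on $\{0,\dots,h+1\}$. The derivatives of $\psi^\circ$ in the coordinates of $H$ involve only these entries. So $D_x\psi^\circ$ is small and vanishes on $\mathbb C\mathbf 1+\mathbb C^H$. By (5), a small $\beta$ solves $\Psi(\beta,\psi^\circ,x)=0$, and hence $x\in\overline Z$.

By Zariski density, $\overline Z$ contains every $x\in\mathcal O_P$ that agrees with $x^\circ$ on $\{0,\dots,h+1\}$. By Part 2 of Lemma 9, one of these points has $\dim\ker R(x)\le1$. Lemma 8 gives $r\le1$. ∎

### 4.6 Proof of Theorem 5

**The case $g\ge2$.** Let $\Sigma_{\mathbb R}\subset\mathcal T$ be the set where the map $\Phi$ in (4) is not an immersion. It is the image of $\Sigma\cap\mathbb T^d$. Since $\mathbb T^d$ is totally real in $\mathcal X$, Proposition 10 shows that $\Sigma_{\mathbb R}$ has real codimension at least two.

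The map $\Phi$ is semialgebraic, and it is locally injective outside $\Sigma_{\mathbb R}$. So the closed set $\Phi^{-1}(\Phi(\Sigma_{\mathbb R}))$ also has codimension at least two. Its complement $\mathcal R$ is open, connected and of full measure.

Let $x\in\mathcal R$. Its fiber is compact and discrete, say $\{x=y_1,y_2,\dots,y_t\}$. Choose disjoint neighborhoods $V_i$ of the $y_i$ on which $\Phi$ is an embedding. By compactness, a small neighborhood $U$ of $\Phi(x)$ satisfies $\Phi^{-1}(U)\subset\bigcup_iV_i$. After shrinking $U$, each $\Phi(V_i)\cap U$ is the zero set of a real-analytic function $\eta_i$ on $U$.

Near $x$, the ambiguous objects are exactly the zeros of the real-analytic function $\prod_{i\ge2}\eta_i(\Phi(\cdot))$. On a connected neighborhood of $x$, either all objects are therefore ambiguous, or almost none is. These alternatives partition $\mathcal R$ into two open sets. The second is nonempty by Proposition 12, so it is all of $\mathcal R$.

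**The case $g=1$.** The coordinates $z_n=x_{n+1}/x_n$ identify $\mathcal T$ with $\{z\in\mathbb T^d:\prod_nz_n=1\}$. Two points $z,z'$ are indistinguishable exactly when

$$a:=z-z'\in C^\perp=\Big\{a:\sum_nc_na_n=0\text{ for all }c\in C\Big\}.$$

Put $L'=\dim C^\perp=d-L\le d/2$. By Lemma 1, no nonzero vector of $C^\perp$ has $L'$ zeros. Hence the entries of a vector in $C^\perp$ can be prescribed on any $L'$ indices.

We show that the semialgebraic set of indistinguishable pairs with $a\neq0$ has real dimension at most $d-2$. This suffices, as $\dim\mathcal T=d-1$. If $a_n\ne0$, then

$$z_n=\frac{a_n}{|a_n|}e^{\pm i\arccos(|a_n|/2)},\qquad z_nz_n'=-\frac{a_n}{\bar a_n}. \tag{8}$$

The pairs for which $a$ has exactly $k\ge1$ zeros thus have dimension at most $2(L'-k)+(k-1)\le d-2$.

Suppose that $a$ has no zeros. By (8), $\prod_n(-a_n/\bar a_n)=1$. This leaves finitely many real rays in each complex line of $C^\perp$. The dimension is then at most $2L'-1$, which suffices unless $2L'=d$.

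If $2L'=d$, then $L'\ge2$. The lines on which two of the moduli $|a_n|$ agree form a proper real algebraic subset of $\mathbb P(C^\perp)$, and contribute dimension at most $d-2$. On any other ray $\{\tau a:\tau>0\}$, the condition $\prod_nz_n=1$ fixes

$$\sum_n\pm\arccos(\tau|a_n|/2)$$

modulo $2\pi$. For each choice of signs, this function is analytic on $0<\tau<2/\max_n|a_n|$. It is nonconstant, because the derivative of exactly one summand is unbounded at the right endpoint. So only countably many $\tau$ occur, and these pairs have dimension at most $2L'-2=d-2$. ∎

## 5 Conclusion and discussion

Under (A) and (B), and for windows of length $2\le\delta\le(d+1)/2$, we found the exact number of scan frequencies that a background may occupy without destroying uniqueness almost everywhere. For both classes of objects, one real measurement beyond the number of unknowns is necessary and sufficient. Since (A) is needed only on $K$, Theorems 4 and 5 also apply without background to windows whose ambiguity function has zeros at other frequencies, as in subspace completion [5].

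Some hypothesis on $K$ is unavoidable. If $d$ is even and $K$ consists of the nonzero even frequencies, then $x$ and $S_{d/2}x$ are always indistinguishable. Yet both counting conditions hold for $d\ge10$ and $\delta\ge3$. We have not characterized the sets $K$ that work when (B) fails.

Unlike the result of [1] for a static background, our theorems do not list the exceptional objects. They also give neither an efficient algorithm nor a stability bound. These questions, and the corresponding thresholds for two-dimensional scans, are not addressed here.
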